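# Approximation Schemes for Integer Maximum Flow in Sensor Networks on a Line and on Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of delivering as many indivisible packets as possible from a set of sensors to a base station without exceeding any battery. Bodlaender, Tan, van Dijk and van Leeuwen proved it APX-hard in general, strongly NP-complete on a line, and NP-complete for treewidth three. We show that the last two cases can be approximated arbitrarily well.

For sensors on a line with squared-distance costs, we give a polynomial time approximation scheme when the batteries are within a constant factor of each other. For arbitrary batteries and arbitrary costs that are non-decreasing in the distance, we give a quasi-polynomial time scheme. For every fixed treewidth we give a polynomial time scheme with no restriction on costs or batteries. We also settle the open case of treewidth two with multiple sources: it is NP-complete and has a fully polynomial time scheme. All our algorithms allow any set of sources and respect every battery exactly.

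## 1 Introduction

The nodes of a sensor network pass their measurements to a base station over several radio hops. A long hop costs more energy than a short one, and batteries are not recharged. The choice of routes therefore determines how much data the network delivers during its life.

If packets can be split, the best routing is the solution of a linear program (see e.g. [4,7]). Bodlaender, Tan, van Dijk and van Leeuwen [3] studied the version with indivisible packets, called the *Integer Max-Flow WSNC problem*. They showed that it is APX-hard, and that it stays NP-hard on two kinds of structured networks:

- It is strongly NP-complete for sensors on a line with squared-distance costs, even with equal batteries.
- It is NP-complete for treewidth three. Treewidth two with multiple sources was left open.

Their approximation algorithms lose either a factor equal to the ratio between the costs at a node, or one packet per arc. Their algorithm for bounded treewidth is pseudo-polynomial. Nutov [12] subsequently reported an algorithm that delivers $\lfloor \mathrm{OPT}/16\rfloor$ packets in any network; we have not verified that result and do not use it. We know of no earlier approximation scheme for the line or for bounded treewidth.

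Rounding the linear program is not enough to obtain one. Take a path $v_1,\dots,v_h$ with source $v_1$, arcs of cost 1 and batteries $h$, and join every $v_i$ to the sink at cost $h$. This graph has treewidth two. Its integer optimum is 1, because a node that sends to the sink can forward nothing. Yet a fractional flow delivers $h/2$, and doubled batteries deliver $h$.

We give approximation schemes for both kinds of networks.

- **A line, comparable batteries.** With squared-distance costs and a bounded ratio between the batteries, there is a polynomial time approximation scheme (PTAS). This covers the strongly NP-complete case of [3], which has no fully polynomial scheme (FPTAS) unless P = NP.
- **A line, arbitrary batteries.** For all costs that are non-decreasing in the distance, there is a quasi-polynomial time approximation scheme. This includes the first order radio model [8].
- **Bounded treewidth.** There is a PTAS for every fixed treewidth. For treewidth two there is an FPTAS, and the problem with multiple sources is NP-complete.

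The schemes share one difficulty. A packet passes many places at which the algorithm rounds, so discarding an $\varepsilon$ fraction of the packets at each place could discard all of them. We instead weaken the transmissions of an optimal solution so that every *cut* loses only a small fraction, and then route the packets anew.

We use several known tools: linear grouping [6], grid shifting [9], the rounding methods of [11,14], and the separate treatment of the largest items of a knapsack [13]. The recursive grouping in Section 3.3 is in the spirit of the scheme of Bansal et al. [1] for unsplittable flow on a line.

Section 2 fixes the model and gives two lemmas on fractional flows. Section 3 treats the line and Section 4 treats bounded treewidth.

## 2 Preliminaries

### 2.1 The Model

A network is a directed graph $G=(N,A)$ with $n$ nodes and $m$ arcs, a set $S$ of *sources*, and a *sink* $t\notin S$. The other nodes are *relays*. Node $i\ne t$ has a battery $E_i$, and pays $e_{ij}$ for each packet it sends over arc $ij$. All numbers are non-negative rationals written in binary, and $L$ is the length of the input. The treewidth of $G$ is that of its underlying undirected graph. Logarithms are to base 2.

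### 2.2 The Problem

A *flow* $f$ assigns non-negative values to the arcs, is conserved at the relays, and does not leave $t$. Its value $|f|$ is the amount entering $t$. It is *feasible* if $\sum_j e_{ij}f_{ij}\le E_i$ for all $i\neq t$. The Integer Max-Flow WSNC problem asks for a feasible integer flow of maximum value, denoted OPT. We assume that no path from $S$ to $t$ has cost zero, so that OPT is finite.

A relay may be allowed to receive more than it sends, since the surplus can be removed by lowering flow values. Likewise we may remove cycles. We view an integer flow as a family of simple paths from $S$ to $t$, one for each packet. A *hop* is one arc of one such path.

### 2.3 Fractional Flows

Throughout, $1/\varepsilon$ is an integer, at least 20, and $U=m/\varepsilon$. The first lemma follows from [3, Theorem 17].

**Lemma 1** *In polynomial time we can either find a feasible integer flow of value at least $(1-\varepsilon)\mathrm{OPT}$, or conclude that $\mathrm{OPT}\le U$.*

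**PROOF.** Compute an optimal fractional flow. If its value exceeds $U$, decompose it into at most $m$ paths and round their values down. This loses at most $m=\varepsilon U$. □

All our algorithms therefore assume that $\mathrm{OPT}\le U$.

For a flow $f$, let $Y_i(x)$ be the amount that $i$ sends over arcs of cost greater than $x$. The energy spent by $i$ is $\int_0^\infty Y_i(x)\,dx$. We call $\int_0^\infty \lceil Y_i(x)\rceil\,dx$ the *rounded energy* of $i$. It exceeds the energy by at most the largest cost that $i$ uses.

The next lemma is the rounding of Shmoys and Tardos [14], carried out at all nodes at once. It is also a special case of the integrality of polymatroidal flows [10].

**Lemma 2** *Given a flow $f$ in which every node $i$ has rounded energy at most $E_i$, we can find a feasible integer flow of value at least $|f|$ in polynomial time.*

**PROOF.** Let $ij_1,\dots,ij_d$ be the arcs leaving $i$, in order of non-decreasing cost. Replace them by a path $i,i_1,\dots,i_d$ and arcs $i_hj_h$. Give the arc entering $i_h$ capacity $\lceil\sum_{l\ge h}f_{ij_l}\rceil$. The resulting ordinary network has integer capacities and carries $f$, so it carries an integer flow of value at least $|f|$. In that flow, $i$ sends at most $\lceil Y_i(x)\rceil$ packets of cost greater than $x$, for every $x$. □

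## 3 Networks on a Line

**Definition 3** *A* line network *has nodes $1,\dots,n$ at positions $p_1\le\dots\le p_n$, with the following property. If $ij\in A$, $j'\ne i$ and $|p_i-p_{j'}|\le|p_i-p_j|$, then $ij'\in A$ and $e_{ij'}\le e_{ij}$.*

Each sensor may thus have its own range and its own cost function. The *geometric configurations* on a line of [3] are the complete line networks with $e_{ij}=(p_i-p_j)^2$.

An *interval* is a set of consecutive nodes. The words left, right and between refer to the numbering of the nodes. Once a direction is given, *beyond* means strictly further in that direction.

### 3.1 Taut Paths and Slots

A simple path $v_0,v_1,\dots$ is *taut* if for all $b\ge a+2$, node $v_b$ is strictly further from $v_a$ than $v_{a+1}$ is. If this fails, $v_a$ can send directly to $v_b$ at no greater cost. So every path can be made taut without changing its ends or raising the energy of any node.

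**Lemma 4** *Let $P$ be a taut path that starts in $v_0$.*

*(a) Each node of $P$ lies to the left of all earlier nodes or to the right of all of them.*

*(b) The hops of $P$ with both ends in a given segment of length $\eta$ have total squared length at most $3\eta^2$.*

*(c) Suppose that $P$ leaves an interval $Q$ from the nodes $x_1,\dots,x_u$, in this order, with $u\ge2$. Then the first $u-1$ exits are to the same side. Let $\beta$ be a point of the closed gap between $Q$ and the next node on that side, and let $d_h=|\beta-p_{x_h}|$. Then $d_{h+1}>2d_h$ for all $h<u$, and $d_2\ge|\beta-p_{v_0}|$.*

**PROOF.** (a) Otherwise the node lies between the ends of an earlier hop, which contradicts tautness.

(b) Let $\ell_1\ge\ell_2\ge\cdots$ be the lengths of these hops. The tails of the first $h$ of them are pairwise at distance at least $\ell_h$, so $(h-1)\ell_h\le\eta$. The sum of the squares is thus at most $(1+\pi^2/6)\eta^2$.

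(c) By (a), $P$ cannot return to $Q$ after visiting both sides of $Q$. Say the first $u-1$ exits are to the right. For $h<u$, the hop from $x_h$ has length at least $d_h$. By (a), $x_{h+1}$ lies to the left of $x_h$, and by tautness their distance exceeds the length of that hop. Hence $d_{h+1}>2d_h$.

If $v_0\le\max Q$, then $x_2$ lies to the left of $v_0$ by (a), which gives the last claim. Otherwise the hop from $x_1$ passes over $v_0$, again by (a). Its length is then at least $p_{v_0}-\beta$, and $d_2$ exceeds that length. □

A *slot* is a pair $(i,I)$, where $I$ is an interval containing $i$. It permits $i$ to send one packet to any other node of $I$. We shall replace each hop $ij$ of a feasible flow by a slot $(i,I)$ with all of $I$ within distance $|p_i-p_j|$ of $i$. Every integer flow that uses each slot at most once is then feasible.

A *cut* is a set $X$ with $S\subseteq X\subseteq N\setminus\{t\}$, and its *runs* are its maximal intervals. A slot $(i,I)$ *escapes* a run $J$ if $i\in J$ and $I\not\subseteq J$.

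**Lemma 5** *If for every cut at least $F$ slots escape its runs, then the slots carry an integer flow of value at least $F$.*

**PROOF.** Represent $(i,I)$ by an arc of capacity 1 from $i$ to a new node, which has uncapacitated arcs to the nodes of $I$. A cut $X$ must pay for this slot exactly when $i\in X$ and $I\not\subseteq X$. As $I$ is an interval, this means that the slot escapes the run of $i$. Apply the max-flow min-cut theorem. □

We shorten hops by linear grouping [6].

**Lemma 6** *Let $\Gamma$ be a set of hops in one direction, with all heads beyond all tails, and let $1/\delta$ be an integer. Each hop can be given a* target*, which is the head of some hop in $\Gamma$ and is not beyond its own head, such that:*

- *there are at most $1/\delta$ different targets;*
- *for every node $b$, at most $\delta|\Gamma|$ hops have their head beyond $b$ but their target not beyond $b$.*

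**PROOF.** Sort the hops by head, nearest first, and form consecutive groups of $\lceil\delta|\Gamma|\rceil$ hops. The first head of each group is the target of the whole group. For a given $b$ only one group is affected, and its first hop is not. □

### 3.2 Dynamic Programming over Intervals

We describe the traffic across the boundary of an interval $Q$ by *tokens*. A token has a direction and a node as its *label*. A *signature* of $Q$ is a multiset of at most $nU$ tokens of two kinds: *out-tokens*, with labels beyond $Q$, and *in-tokens*, with labels in $Q$. Its *width* is the number of distinct tokens.

For $t\notin Q$, a *realization* of a signature is a possibly fractional routing among the nodes of $Q$ such that:

- each in-token supplies at most one unit in total, to nodes of $Q$ that are not beyond its label;
- each out-token receives one unit in total, where a node $i$ pays $e_{iz}$ per unit if the label is $z$;
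- no relay sends more than it receives.

The functions $Y_i$, and with them energy and rounded energy, are defined for realizations as they are for flows.

Let $Q$ be the union of adjacent intervals $Q_1,Q_2$. Signatures $\sigma_1,\sigma_2$ of the parts *yield* a signature $\sigma$ of $Q$ if pairwise different partners can be chosen as follows.

- Each out-token of $\sigma$ has as partner an equal out-token of $\sigma_1$ or $\sigma_2$.
- Each in-token of $\sigma_h$ has a partner with the same direction and with a label at or beyond its own. This partner is an in-token of $\sigma$, or an out-token of the other part that is directed towards $Q_h$.

Now fix a binary tree of intervals with root $N$, in which each inner vertex is split into two adjacent intervals and $\{t\}$ is a leaf. A *derivation* gives each vertex a signature, such that the root has the empty signature, $\{t\}$ has no out-tokens, and the signatures of two siblings yield that of their parent. Its *value* is the number of in-tokens of $\{t\}$.

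**Lemma 7**

*(a) Given a derivation of value $F$ and realizations for all leaves other than $\{t\}$, we can construct a flow of value $F$ whose functions $Y_i$ are at most those of the realizations.*

*(b) Let $g$ be an integer flow with at most $nU$ hops, in which each hop that leaves its leaf has a target at or beyond its head. Give each interval $Q$ of the tree an out-token for each hop leaving $Q$ and an in-token for each hop entering $Q$. Label each token by the target, except that an in-token with target beyond $Q$ is labelled by the far end of $Q$. These* induced *signatures form a derivation of value $|g|$.*

*(c) Suppose that a polynomial time test accepts certain signatures of the leaves other than $\{t\}$. Among the derivations with accepted leaves and all widths at most $H$, one of maximum value can be found in time $(nU)^{O(H)}\mathrm{poly}(L)$.*

**PROOF.** (a) Follow the partners of an in-token of a leaf upwards. Since the root has no tokens, we arrive at an out-token, which we follow down to a leaf. Different in-tokens lead to different out-tokens. Let the senders of the out-token send directly to the receivers of the in-token, dividing the amounts proportionally. Every receiver lies beyond the sender and not beyond the label that the sender paid for. Hence no cost increases.

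(b) Take as partners the tokens that come from the same hop.

(c) An interval has $(nU)^{O(H)}$ signatures of width at most $H$. Whether two signatures yield a third is a bipartite matching problem. For each possible value, compute the obtainable signatures bottom-up. □

### 3.3 Arbitrary Batteries

**Theorem 8** *On line networks, a feasible integer flow of value at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time $2^{O(\varepsilon^{-1}\log^6(n/\varepsilon))}\,\mathrm{poly}(L)$.*

**PROOF.** Build a tree $T$ by repeatedly splitting each interval at a largest gap between consecutive nodes, down to single nodes. Call its intervals *clusters*. A gap next to a cluster is at least as large as each gap inside it.

A taut path leaves a cluster at most $1+\log n$ times. To see this, apply Lemma 4(c) with $\beta$ at the far end of the gap, whose length we call $\gamma$. Then $\gamma\le d_h\le n\gamma$ for all $h$, and $d_{h+1}>2d_h$. Consequently the path enters the cluster at most $2+\log n$ times.

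*Classes of hops.* The tree $T$ may be deep, so for the analysis we decompose it. A tree with maximum degree three and at least two vertices has an edge whose removal leaves at most $3/4$ of the vertices on either side. Remove such edges recursively. Call the subtrees that get split *pieces*, and let $\Delta=O(\log n)$ be the depth of the recursion. Each vertex and each edge of $T$ lies in at most $\Delta$ pieces.

The edge removed from a piece $\Pi$ joins a cluster $Q_\Pi$ to its parent. The set of leaves of $T$ in $\Pi$ is an intersection of at most $\Delta$ clusters and complements of clusters. It therefore consists of at most $\Delta+1$ maximal intervals, the *stretches* of $\Pi$.

Take an optimal family of taut paths. Assign each hop to the smallest piece $\Pi$ that contains both its ends. The hop then leaves or enters $Q_\Pi$. Two hops assigned to $\Pi$ are in the same *class* if they have the same direction, both leave or both enter $Q_\Pi$, and have their heads in the same stretch. Within a class, all heads are beyond all tails, and each path contributes at most $2+\log n$ hops.

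Sort each class by tail, beginning with the tails nearest to the heads, and cut it into consecutive *bundles* of sizes $1,2,4,\dots$, the last possibly incomplete. Apply Lemma 6 to each bundle, with
$$1/\delta=\lceil 8\Delta(2+\log n)/\varepsilon\rceil .$$
Replace each hop by the slot that extends from its tail to its target.

*The slots carry $(1-\varepsilon)\mathrm{OPT}$ packets.* Let $J$ be a run of a cut, let $b=\max J$, and let $\nu(J)$ be the number of paths that meet $J$. At least $\nu(J)$ hops leave $J$. Call such a hop *lost* if its slot does not escape $J$.

A lost rightward hop has its target at most $b$ and its head greater than $b$. Both lie in one stretch, so this stretch contains $b$. Hence at most $2\Delta$ classes contain lost rightward hops.

In such a class all tails are less than $b$. The hops with tail in $J$ are therefore the first $y$ hops of the class, where $y\le(2+\log n)\nu(J)$. The bundles that contain them have total size at most $2y$, so at most $2\delta y$ hops of the class are lost.

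Leftward hops are symmetric. In total, at most $8\Delta\delta(2+\log n)\nu(J)\le\varepsilon\nu(J)$ hops are lost. Every path meets some run, so at least $(1-\varepsilon)\mathrm{OPT}$ slots escape. By Lemma 5, the slots carry an integer flow $g$ of at least this value.

*The signatures induced by $g$ have small width.* Give each hop of $g$ the target of its slot, and consider a token of a cluster $Q$. Unless it is an in-token labelled by an end of $Q$, the edge above $Q$ separates the tail of its slot from the target. Both are leaves of the piece to which the slot belongs, so that piece contains the edge. There are at most $\Delta$ such pieces, each with at most $4(\Delta+1)$ classes. Each class has $O(\log(nU))$ bundles, and each bundle has at most $1/\delta$ targets. The width is thus at most some $H=O(\varepsilon^{-1}\log^5(n/\varepsilon))$.

*The algorithm.* Accept a signature of a leaf $\{i\}$ if $i$ can pay for its out-tokens, and $i$ is a source or has at least as many in-tokens as out-tokens. The signatures induced by $g$ are accepted. Lemma 7(c) therefore finds a derivation of value at least $|g|$, and Lemmas 7(a) and 2 turn it into a feasible integer flow. □

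In particular, the problem is not APX-hard on line networks, unless NP has quasi-polynomial time algorithms.

### 3.4 Comparable Batteries

**Theorem 9** *For every fixed $\rho$, the Integer Max-Flow WSNC problem has a PTAS on geometric configurations on a line in which $\max_i E_i\le\rho\min_i E_i$.*

We cut the line into short cells. A cell with little traffic is handled by enumeration. In a cell with much traffic, a few nodes can take over all local forwarding, and we set aside enough long hops to make up for what these nodes can no longer send.

**PROOF.** We may assume that the batteries are positive. After scaling, and enlarging $\rho$ to a suitable integer, we have $1/\rho\le E_i\le1$. Every hop then has length at most 1. By Lemma 4(a), a taut path stays on one side of $t$. We solve the two sides separately, and so assume that $t=n$.

Define the constants
$$\theta=\frac{\varepsilon}{\rho},\qquad W=2+\Big\lceil\log\frac2\varepsilon\Big\rceil,\qquad \eta=\frac{\varepsilon\theta^4}{100W},\qquad \mu=\frac\eta\theta,\qquad \delta=\frac{\varepsilon\eta}{W}.$$
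Note that $\eta\le\mu$ and $4\mu^2\le\theta$. Choose an integer $K$ such that
$$\frac{6\sqrt k}{\theta}+\frac{2}{\delta\mu^2}+1\le\frac{\delta k}{2}\qquad\text{for all }k\ge K. \tag{1}$$
In particular, $K\ge6/\delta$.

*Cells.* Consider the $1/\varepsilon$ grids $\eta(\mathbb Z+h\varepsilon)$, for $0\le h<1/\varepsilon$. A source is at distance less than $\varepsilon\eta/2$ from at most one of them. For some grid, there is therefore a feasible family $\mathcal P$ of at least $(1-\varepsilon)\mathrm{OPT}$ paths that all start at distance at least $\varepsilon\eta/2$ from the grid. The algorithm tries all grids, and we analyse this one. Keeping the start nodes fixed, choose $\mathcal P$ with as few hops as possible. Its paths are then taut.

The half-open segments between consecutive grid points partition $N\setminus\{t\}$ into *cells*. A path of $\mathcal P$ leaves a cell at most $W$ times. Indeed, if it leaves $u\geq 2$ times, we can take a grid point bounding the cell as $\beta$ in Lemma 4(c). This gives $d_2\ge\varepsilon\eta/2$ and $d_u\le\eta$.

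Let $k_C$ be the number of hops that leave cell $C$. Call $C$ *light* if $k_C\le K$, and *heavy* otherwise.

**Lemma 10** *At most $K'=K(4\rho K+2)$ hops have their tail in a given light cell $C$.*

**PROOF.** At most $K$ paths meet $C$. By Lemma 4(b), the nodes of $C$ spend at most $K+3\eta^2K\le2K$ in total. So at most $4\rho K$ of them use more than half their battery.

Any other node of $C$ has at least $\eta^2$ to spare. It could send a packet directly to the last node of $C$ on that packet's path. By minimality, it is one of the last two nodes of $C$ on every path through it. Each path thus has at most $4\rho K+2$ nodes in $C$. □

*Slots.* A node is *far* from a cell $C$ if its distance to every node of $C$ exceeds $\mu$. A hop that leaves a heavy cell $C$ is *long* if its head is far from $C$, and *short* otherwise. A short hop is *young* if its path starts within distance 1 of its tail, and *old* otherwise.

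Together with the direction, this divides the hops leaving $C$ into six classes. Apply Lemma 6 to each class. In each of the two long classes, *reserve* the $\lfloor\delta k_C\rfloor$ hops with the furthest targets, or all hops if there are fewer. Now replace hops by slots:

- A reserved hop gets the interval $C$.
- Any other long hop gets the smallest interval that contains $C$ and its target.
- A short hop gets the interval from its tail to its target.
- A hop within a cell, or from a light cell, gets the interval from its tail to its head. Its head is its target.

Long hops are longer than $\eta$, so no slot reaches further from its tail than its hop did.

**Lemma 11** *These slots carry an integer flow $g$ of value at least $(1-12\varepsilon)\mathrm{OPT}$.*

**PROOF.** Fix a cut. For a run $J$, let $\mathcal P(J)$ consist of the paths that start in $J$ or meet a cell contained in $J$. Then $\sum_J|\mathcal P(J)|\ge|\mathcal P|$. Follow each path of $\mathcal P(J)$ from its start if that lies in $J$, and otherwise from its first node in such a cell. Select the first hop that leaves $J$. A selected hop is *lost* if its slot does not escape $J$.

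Consider a lost rightward hop. It leaves a heavy cell $C$, and $J$ contains $\max C$. There are two cases.

*Case 1: $C\subseteq J$.* All paths that meet $C$ are in $\mathcal P(J)$, so $k_C\le W|\mathcal P(J)|$. At most $\delta k_C$ rightward hops from $C$ are lost by grouping, and at most $\delta k_C$ by reservation. Moreover, $C$ has a node within distance 1 of $\max J$, which holds for at most $2/\eta$ cells in $J$. Counting both directions, $J$ loses at most
$$2\cdot\frac2\eta\cdot2\delta W|\mathcal P(J)|=8\varepsilon|\mathcal P(J)|$$
hops in this way.

*Case 2: $C\not\subseteq J$.* The slots of long hops contain $C$ and so escape. The lost hop is therefore short. We show that it is young.

We have $\min J\in C$, and the hop ends beyond $\max J$. So all of $J$ is within distance 1 of its tail, and we are done if the path starts in $J$. Otherwise, the path has earlier met a cell to the right of $C$. By Lemma 4(a), the tail lies to the left of all earlier nodes, and the head to the right of all of them. The hop thus passes over the start of its path, and is young.

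For a given cell and direction, Case 2 applies to at most one run, and costs at most a fraction $\delta$ of the young class. A path has young hops from at most $3/\eta$ cells, and at most $W$ from each. Over all runs and both directions, Case 2 loses at most $3\delta W|\mathcal P|/\eta=3\varepsilon|\mathcal P|$ hops.

So at least $(1-11\varepsilon)|\mathcal P|$ slots escape, and Lemma 5 applies. □

*The algorithm.* We use the tree whose leaves are the cells and $\{t\}$, merged one by one from left to right. A hop of $g$ that leaves its cell gets the target of its slot. The hops leaving one cell have at most $K$ targets. A hop that enters or leaves an interval has its tail within distance 1 of an end of that interval. Hence the signatures induced by $g$ have width $O(K/\eta)$, which is a constant.

We accept a signature of a cell $C$ if it passes one of two tests.

*Test 1.* There is an integer realization that respects the batteries and has at most $K'$ transmissions. This can be decided by enumeration. By Lemma 10, the signature induced on a light cell passes.

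*Test 2.* Call an out-token *far* if its label is far from $C$, and *near* otherwise. Let $Z$ be the set of labels of the far tokens. We require $|Z|\le2/\delta$. Let $k$ be the maximum of $K$ and the number of out-tokens, and let $R=\lfloor\delta k\rfloor$. For $z\in Z$, let $n_z$ be the number of out-tokens with label $z$, increased by $R$ if $z$ is the furthest element of $Z$ on its side of $C$.

A *pattern* for $i\in C$ is a vector $a\in\mathbb Z_{\ge0}^Z$ with $\sum_z a_ze_{iz}\le E_i$. Its entries sum to at most $1/\mu^2$, so the number of patterns is bounded by a constant. Add a dummy node $\bot$, which every node of $C$ can reach at cost $\eta^2$. The test is a linear program with two groups of unknowns:

- For each $i\in C$, a probability distribution on its patterns. We write $\bar a_{iz}$ for the mean of $a_z$.
- A fractional routing $\varphi$ within $C$, supplied by the sources and in-tokens as in a realization. It delivers one unit to each near token, and one unit to $\bot$ for each far token. We write $w_i$ for the energy that $i$ spends in $\varphi$.

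The signature passes if these can be chosen such that
$$\sum_{i\in C}\bar a_{iz}\ge n_z\quad(z\in Z),\qquad\quad w_i+\sum_{z\in Z}\bar a_{iz}e_{iz}\le E_i+\theta\quad(i\in C). \tag{2}$$

**Lemma 12** *The signature that $g$ induces on a heavy cell $C$ passes Test 2.*

**PROOF.** The far tokens come from the two long classes, so $|Z|\le2/\delta$. Also $k\le k_C$.

Let the pattern of $i$ contain the targets of those of its long slots by which $g$ leaves $C$. If there is a far token on some side, then that side has $\lfloor\delta k_C\rfloor\ge R$ reserved hops. Their targets are at or beyond the furthest label $z\in Z$ on that side. Each of them adds one copy of $z$ to the pattern of its tail. This gives the first part of (2), and the pattern of $i$ costs no more than its long hops in $\mathcal P$.

Let $\varphi$ be $g$ restricted to $C$, with the packets for far tokens sent to $\bot$. A slot that is not long costs no more in $\varphi$ than its hop in $\mathcal P$. A long slot costs at most $\eta^2$ in $\varphi$, and a node has at most $1/\mu^2$ long slots. Since $\eta^2/\mu^2\le\theta$, the second part of (2) follows. □

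**Lemma 13** *If a signature of $C$ passes Test 2, we can find in polynomial time a realization in which every node $i$ either*

*(I) has rounded energy at most $E_i$, or*

*(II) spends at most $E_i+4\theta$ and uses no cost greater than $\theta$.*

**PROOF.** Decompose $\varphi$ into weighted paths of total weight at most $k$, and make their parts within $C$ taut. This preserves (2). The last step of a path, to a near token or to $\bot$, costs at most $(\mu+\eta)^2\le4\mu^2$. With Lemma 4(b), we get $\sum_i w_i\le7\mu^2k$.

*Blocks.* Let $\lambda=\sqrt{\theta/k}$. Scan $C$ from left to right. Add the next node to the current block if the block then has diameter at most $\lambda$ and $\sum w_i\le\theta$. Otherwise, start a new block with that node.

The energy bound closes a block at most $2\sum_i w_i/\theta$ times, and the diameter bound at most $\eta/\lambda\le\sqrt k$ times. The number of blocks is therefore at most
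$$M=2\sqrt k+14\mu^2k/\theta .$$
The *delegates* of a block are its two end nodes and, if it contains sources, one of these.

*Moving $\varphi$ to the delegates.* Consider one path. Let $B_1$ be the block of its first node. Given $B_h$, let $x_h$ be the last node of the path in $B_h$. If the path continues within $C$, let $B_{h+1}$ be the block of the successor of $x_h$. These blocks are distinct.

For $h\ge2$, let $r_h$ be the end of $B_h$ that faces $B_{h-1}$. If the path starts at a source, let $r_1$ be the source delegate of $B_1$. If it is supplied by an in-token, let $r_1$ be the end of $B_1$ that the token reaches first. The token may supply this node too. Replace the path by $r_1,r_2,\dots$, with the same final destination.

If the old step from $x_h$ had length $\ell$, the new step from $r_h$ has length at most $\ell$ plus the diameter of $B_h$. A step to $\bot$ keeps its cost. So the energy spent in a block of one node does not increase. Since $(\lambda+\ell)^2\le2\lambda^2+2\ell^2$, any other block now spends at most $2k\lambda^2+2\theta=4\theta$. Only delegates take part in $\varphi$, and each step costs at most $4\mu^2\le\theta$.

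*Rounding the patterns.* Regard $\bar a_{iz}$ as a capacity of $i$ for label $z$. Each delegate gives up its capacity for all $z$ with $e_{iz}>\theta$. This is at most $1/\theta$ per delegate.

For the other nodes, consider all choices of distributions that leave their joint total $\sum_i\bar a_{iz}$ unchanged for each $z\in Z$. This is a polytope with one equation per node and $|Z|$ further equations. At a vertex, at most $|Z|$ nodes use more than one pattern (cf. [11]). Move to a vertex and give these nodes the zero pattern.

The total capacity lost is at most
$$\frac{3M}{\theta}+\frac{|Z|}{\mu^2}\le\frac{42\mu^2k}{\theta^2}+\frac{6\sqrt k}{\theta}+\frac{2}{\delta\mu^2}\le 0.42\,\delta k+\frac{\delta k}2-1\le R,$$
by the choice of $\eta$ and by (1).

*Serving the far tokens.* Recall that $R$ was added to the furthest label on each side. So for each $z\in Z$, the remaining capacity for labels at or beyond $z$ is at least the number of tokens with such labels. Working inwards from the furthest token, assign to each far token one unit of capacity for labels at or beyond its own. The owners of this capacity send the corresponding amounts to the token. We supply them by redirecting the flow that enters $\bot$, at a cost of at most $\eta^2$ per unit, which was already paid.

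A node that is not a delegate stays within one integer pattern, so it satisfies (I). A delegate spends at most $E_i+\theta$ by (2) if it is alone in its block, and at most $E_i+4\theta$ otherwise. It satisfies (II). □

We can now finish the proof of Theorem 9. By Lemmas 7, 10, 11 and 12, we find in polynomial time a derivation with accepted leaves and value $F\ge(1-12\varepsilon)\mathrm{OPT}$. Test 1 and Lemma 13 provide realizations for its cells. Lemma 7(a) combines them into a flow of value $F$ in which every node satisfies (I) or (II).

Multiply this flow by $1-5\varepsilon$. Property (I) is preserved. Since $\theta\le\varepsilon E_i$, a node with property (II) now has rounded energy at most
$$(1-5\varepsilon)(1+4\varepsilon)E_i+\varepsilon E_i\le E_i .$$
Lemma 2 gives a feasible integer flow of value at least $(1-17\varepsilon)\mathrm{OPT}$. □

## 4 Graphs with Bounded Treewidth

In this section costs and batteries are arbitrary. Together with [3], our results give the following classification.

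- *Treewidth one:* The problem is solvable in linear time [3].
- *Treewidth two:* The problem is NP-complete with multiple sources, and has an FPTAS.
- *Fixed treewidth greater than two:* There is a PTAS. There is no FPTAS unless P = NP, because the hard instances of [3, Theorem 22] ask for fewer packets than they have nodes.
- *Unbounded treewidth:* The problem is APX-hard [3].

### 4.1 Graphs of Treewidth Two

**Theorem 14** *The decision version of the Integer Max-Flow WSNC problem with multiple sources is NP-complete on acyclic networks of treewidth two.*

**PROOF.** Membership in NP is clear. We reduce from the following NP-complete problem.

SUBSET SUM
INSTANCE: Positive integers $a_1,\dots,a_h$ and $B$.
QUESTION: Do some of the $a_i$ sum to $B$?

Let $q=1+\prod_i a_i$. This number is larger than each $a_i$ and coprime to it. Take a source $s$ with battery $qB$. For each $i$, take a source $s_i$ with battery $qa_i$ and a relay $v_i$ with battery $q$. The arcs $sv_i$ and $s_iv_i$ cost $a_i$, the arc $s_it$ costs $q$, and the arc $v_it$ costs 1. The network is acyclic. Deleting $t$ leaves a tree, so the treewidth is two.

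Let $x_i,y_i,z_i$ be the flows on $s_iv_i$, $s_it$ and $sv_i$. The energy constraints are
$$x_i+z_i\le q,\qquad a_ix_i+qy_i\le qa_i,\qquad \sum_i a_iz_i\le qB .$$
Multiply the first constraint for $i$ by $q-a_i$, and add all constraints. This gives
$$q\sum_i(x_i+y_i+z_i)\le q(hq+B).$$
So the value is at most $hq+B$, with equality exactly when all constraints are tight.

If they are all tight, then $q$ divides $a_ix_i$, so $x_i\in\{0,q\}$. Then $z_i=q-x_i$, and the $a_i$ with $z_i=q$ sum to $B$. Conversely, given a subset with sum $B$, set $(x_i,y_i,z_i)=(0,a_i,q)$ for its members and $(q,0,0)$ for the others. This makes all constraints tight. □

The reduction uses exponentially many packets. The next theorem shows that this cannot be avoided, unless P = NP.

**Theorem 15** *On networks of treewidth at most two with $\mathrm{OPT}\le U$, an optimal flow can be found in time polynomial in $L$ and $U$. Hence the problem has an FPTAS for treewidth two.*

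**PROOF.** Extend the underlying graph to a 2-tree. A 2-tree can be reduced to any prescribed edge by repeatedly deleting a vertex of degree two, whose neighbours are adjacent. We prescribe an edge at $t$.

Each current edge $uv$ carries a set $A_{uv}$ of arcs, initially the arcs between $u$ and $v$. When $x$ with neighbours $u,v$ is deleted, $A_{uv}$ absorbs $A_{ux}$ and $A_{xv}$. The nodes deleted in forming $A_{uv}$ are its *inner* nodes. All their arcs lie in $A_{uv}$.

In an optimal flow without cycles, at most one of $u$ and $v$ sends packets over $A_{uv}$. Indeed, $t$ is not an inner node, so a packet sent by $u$ over $A_{uv}$ reaches $v$, and vice versa. Both together would form a cycle.

We therefore keep a table for $A_{uv}$ with one entry for each choice of a *sender*, say $u$, and each pair of net outflows of $u$ and $v$ in $\{-U,\dots,U\}$. The entry is the least energy spent by $u$ in an integer assignment to $A_{uv}$ with these net outflows, in which $v$ sends nothing and the inner nodes satisfy their constraints. These are the battery constraint, net outflow zero for a relay, and non-negative net outflow for a source.

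The initial tables are immediate. When $x$ is deleted, we compute the entries with sender $u$ by trying all triples of entries of the three tables in which $v$ is not the sender. We check the constraints of $x$, and add up the net outflows and the energy of $u$. The entries with sender $v$ are symmetric. This is correct, because replacing a partial solution by the minimizer of its entry preserves the net outflows and raises the energy of neither end.

At the last edge $ut$ we take sender $u$, check its constraints, and maximize the inflow of $t$. In total we examine $O(nU^6)$ triples. The FPTAS follows from Lemma 1. □

### 4.2 Graphs of Bounded Treewidth Greater than Two

For larger treewidth, several nodes of a separator spend energy at the same time, and we must round their energies. We round so that a node overspends by at most the cost of its $r$-th most expensive packet. All these violations can then be repaired together, at the loss of a single fraction $1/r$ of the flow.

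**Theorem 16** *For every fixed $w$, on networks of treewidth at most $w$, a feasible integer flow of value at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time $n^{O(w/\varepsilon)}\mathrm{poly}(L)$.*

**PROOF.** Let $r=1/\varepsilon$. A *threshold* $\tau_i$ for node $i$ is either 0 or the cost of an arc leaving $i$. The *reduced cost* of $ij$ is $e_{ij}$ if $e_{ij}\ge\tau_i$. Otherwise it is $e_{ij}$ rounded down to a multiple of $\tau_i/U$.

An integer flow is *almost feasible* if every node sends at most $U$ packets and receives at most $U$ packets, and every $i\ne t$ has a threshold such that:

1. fewer than $r$ of the packets sent by $i$ cost more than $\tau_i$;
2. if $\tau_i>0$, at least $r$ of them cost at least $\tau_i$;
3. their total reduced cost is at most $E_i$.

An optimal flow without cycles is almost feasible. For $\tau_i$, take the cost of the $r$-th most expensive packet of $i$, or 0 if $i$ sends fewer than $r$ packets.

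**Lemma 17** *Given an almost feasible flow $f$, we can find a feasible integer flow of value at least $(1-1/r)|f|$ in polynomial time.*

**PROOF.** Reducing the cost of a packet saves at most $\tau_i/U$, so $i$ spends at most $E_i+\tau_i$ in $f$. For $0\le x<\tau_i$, the integer $Y_i(x)$ is at least $r$ by condition 2, and hence
$$\lceil(1-1/r)Y_i(x)\rceil\le Y_i(x)-1 .$$
For all other $x$, the left side is at most $Y_i(x)$. Integrating, we find that the rounded energy of $i$ in the flow $(1-1/r)f$ is at most $E_i$. Apply Lemma 2. □

It remains to find an almost feasible flow of maximum value. Compute a nice tree decomposition of width at most $w$ in which every arc is introduced exactly once [2,5]. For each node $i$ of a bag, a state records $\tau_i$ and the following totals over the arcs introduced so far:

- the numbers of packets received and sent;
- the numbers of packets sent at cost more than $\tau_i$, and at cost at least $\tau_i$;
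- the reduced cost of the packets sent.

The state also records the number of packets delivered to $t$ so far. We discard states that violate condition 1 or have a count above $U$.

When a node is introduced, we try all thresholds. When an arc is introduced, we try all flow values up to $U$. At a join, we add the totals of states with equal thresholds. When a node other than $t$ is forgotten, we check conditions 2 and 3, and flow conservation if it is a relay. By induction, the states at the root give exactly the values of the almost feasible flows.

The recorded reduced cost of $i$ is a sum of fewer than $r$ arc costs and one multiple of $\tau_i/U$ between 0 and $U\tau_i$. It thus takes at most $n^r(U^2+1)$ values. A bag has $(n^rU)^{O(w)}=n^{O(w/\varepsilon)}$ states, and the theorem follows from Lemma 17. □

## 5 Conclusion

The Integer Max-Flow WSNC problem has a PTAS on graphs of bounded treewidth, and on a line with squared-distance costs and comparable batteries. By the hardness results of [3], neither can be improved to an FPTAS unless P = NP. With multiple sources, the problem becomes NP-complete exactly at treewidth two, where it still has an FPTAS.

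Some questions remain. For a line with arbitrary batteries, or with general monotone costs, our scheme takes quasi-polynomial time, and we do not know whether a PTAS exists. The exponent in Theorem 9 is very large, so a practical algorithm will need further ideas. Finally, our reduction for treewidth two uses many sources. It does not decide the single-source case in which an added edge from the source to the sink raises the treewidth to three.
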